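# How Close Is Partial Least Squares to Principal Components Regression? Exact Rates and Limit Laws in Large Factor Models

Claude

*Autonomous unpublished manuscript*

JEL classification: C13, C38, C53

**Abstract**

We determine how far partial least squares (PLS) regression with $k$ factors is from principal components (PC) regression on $N$ predictors observed over $T$ periods. Our asymptotic results assume an approximate factor model with a fixed number $r$ of factors of common strength $d\le N$, where $(N+T)/(d\sqrt T)\to0$. The second moments of the loadings converge at rate $\sqrt T$, and the sample moments of the factors obey a nondegenerate central limit theorem. Factors may be irrelevant for the target, and their eigenvalues may be tied.

With strong factors, the distance between the coefficient vectors has exact order $(NT)^{-1/2}$ when $J\le k\le J+M$, for two explicit integers $J$ and $M$. It has larger order for every other $k$. The fitted values agree to first order if and only if $k=J=r$. For $J<k\le J+M$ we derive a non-Gaussian limit law for the difference between the forecasts and find its tail index. Suppose further that the errors are Gaussian, the factors are strong with distinct eigenvalues, at least one factor is irrelevant, and $T=O(N)$. Then PLS with the true number of factors has conditional excess forecast risk of order at least $T^{-1/2}$, against $O_p(T^{-1})$ for PC regression.

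Key words: macroeconomic forecasting, factor models, partial least squares, principal components, irrelevant factors, weak factors

## 1 Introduction

A forecaster with hundreds of indicator series usually compresses them into a few indices before running a regression. Principal components (PC) regression, as in Stock and Watson (2002), builds these indices from the indicators alone. Partial least squares (PLS) regression also uses the target variable. The usual argument for PLS is that some common factors in the panel may have nothing to say about the target. It is therefore natural to ask when the two methods give the same answer, and what happens when they do not.

Stoica and Söderström (1998) showed that the methods agree to first order when a fixed number of predictors are nearly collinear. Groen and Kapetanios (2009) took up the question for large panels. Their Theorem 1 states that, under a strong factor structure and sequential limits in $N$ and $T$, the two coefficient vectors differ by $o_p((NT)^{-1/2})$. That theorem is our starting point. It does not determine how many PLS factors should be used, and we show that its rate needs a correction.

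The closest later work is Ahn and Bae (2022). They show that in a large factor model the appropriate number of PLS factors can be much smaller than the number of relevant common factors. They also show that further PLS factors can improve the in-sample fit while damaging the forecast. The count of relevant components behind this result goes back to Helland (1990). Helland and Almøy (1994) and Cook and Forzani (2019) study PLS prediction with that number of components, for fixed and growing $N$ respectively. Kelly and Pruitt (2015) and Carrasco and Rossi (2016) develop related theory for forecasting with factor models.

A second group of papers treats PLS as a conjugate gradient method. Finocchio and Krivobokova (2023) give perturbation upper bounds that depend on the conditioning of a population Krylov space. Hucker and Reiß (2024) and Hucker *et al.* (2025) bound the prediction error of suitably stopped iterates. Jia (2017) compares the iterates with the truncated singular value decomposition in ill-posed problems. Lu *et al.* (2026) study the mismatch between the PLS criterion and the forecast risk when the covariance matrix has a bounded spectrum.

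In this paper we compare PLS and PC regression for every fixed number $k$ of PLS factors. We work under joint limits, with a fixed number of factors of common, possibly weak, strength (Assumptions 1–3). The main difficulty arises when $k$ exceeds the number $J$ of relevant components. The limiting Krylov matrix is then singular, so a regular perturbation argument is not available. We replace it by a finite-sample expansion with a *relative* error bound (Theorem 1).

Our main result, Theorem 2, shows that with strong factors the distance $(NT)^{-1/2}$ is attained exactly on a window $J\le k\le J+M$. It also gives the limit law of the forecast difference at every point of the window. For $k>J$ this law has polynomial tails. Under Gaussian errors and distinct eigenvalues, Theorem 3 shows that these tails can change the order of the mean squared error. To our knowledge, the end point $J+M$, the limit laws for $k>J$ and these risk orders are new.

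Section 2 defines the two methods. Section 3 presents the results and relates them to the theorem of Groen and Kapetanios. Section 4 concludes, and the proofs are in the appendices.

## 2 Two Methods for Data-Rich Forecasting

Let $y$ be the $T\times1$ vector of targets and $X$ the $T\times N$ matrix of predictors. Put $S=X'X/T$ and $s=X'y/T$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $S$. We use the Euclidean norm for vectors and the operator norm for matrices. The symbol $\iota$ denotes a first unit vector.

### Principal Components Regression

Fix $r$ such that $\delta=\lambda_{r+1}/\lambda_r<1$. Let $U$ and $V$ contain the $r$ leading left and right singular vectors of $X$. Set $D=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ and $b=U'y/\sqrt T$. The PC estimator is
$$\hat\alpha_{PC}=VD^{-1/2}b .$$
The covariance between the predictors and the PC residuals plays a central role. We write it as
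$$g=X'(y-X\hat\alpha_{PC})/T=(I-VV')s,\qquad \gamma=\|g\| .$$

### Partial Least Squares Regression

By Helland (1988), the PLS estimator with $k$ factors, $\hat\alpha_k$, minimizes $\|y-X\alpha\|$ over $\operatorname{span}(s,Ss,\dots,S^{k-1}s)$. We set $\hat\alpha_0=0$. The mean squared residuals of the two regressions are $\hat\sigma_k^2$ and $\hat\sigma^2_{PC}$.

Our object of interest is $\Delta_k=\hat\alpha_k-\hat\alpha_{PC}$. We split it into a part within the principal components and a part outside them:
$$a_k=U'X\Delta_k/\sqrt T,\qquad v_k=(I-VV')\Delta_k .$$
Then
$$\|\Delta_k\|^2=\|D^{-1/2}a_k\|^2+\|v_k\|^2,\qquad \|X\Delta_k\|^2/T=\|a_k\|^2+v_k'Sv_k. \tag{1}$$

## 3 The Distance Between PLS and PC Regression

### 3.1 A Finite-Sample Comparison

This subsection needs no model. Let $A_k=(Db,\dots,D^kb)$, and let $m\le r$ be the largest $k$ for which $A_k$ has full column rank. Let $e_k$ be the residual from projecting $b$ on the columns of $A_k$. Thus $e_0=b$, and $e_k=0$ for $k\ge m$. For $1\le k\le m$ define
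$$z_k=A_k(A_k'A_k)^{-1}\iota,\qquad \tau_k=\gamma^2\|z_k\|^2,\qquad \rho_k=z_k'b+\tau_k .$$
For $k>m$ set $\tau_k=\infty$.

**Theorem 1** *Consider any data set with $\delta<1$, $b\ne0$ and $\gamma>0$.*

*(a) If $1\le k\le m$ and $\varepsilon_k:=2k\delta+\lambda_{r+1}\tau_k\le1$, then*
$$\|a_k-(\gamma^2z_k-e_k)\|\le\varepsilon_k\gamma^2\|z_k\|,\qquad \|v_k-\rho_kg\|\le2\varepsilon_k\rho_k\gamma .$$

*(b) If $r\delta\le1/4$, then for every $k\ge1$, with $\bar\tau_k=\min(\tau_k,1/\lambda_{r+1})$,*
$$\|a_k\|\ge\|e_k\|,\qquad \|v_k\|\ge\frac{\gamma}{10}\Big(\frac1{\lambda_1}+\bar\tau_k\Big),\qquad \hat\sigma^2_{PC}-\hat\sigma_k^2\ge\frac{\gamma^2\bar\tau_k}{5}-\|e_k\|^2 .$$

*(c) Let $\hat k$ be the first $k\ge0$ with $\|e_k\|^2\le\gamma^2/(\lambda_r-\lambda_{r+1})$. Then $\hat k\le r$ and*
$$\|\Delta_{\hat k}\|^2\le\Big((\hat k+1)^2+\frac2{1-\delta}\Big)\frac{\gamma^2}{\lambda_r^2}.$$

**Proof:** See Appendix A.

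Part (a) identifies two sources of disagreement within the principal components. The term $e_k$ is the part of the PC fit that PLS has not yet reached. The term $\gamma^2z_k$ arises because PLS distorts its fit on the principal components in order to exploit the residual covariance $g$.

The two terms move in opposite directions as $k$ grows. The proof shows that
$$\lambda_r\|e_{k-1}\|\le1/\|z_k\|\le\lambda_1\|e_{k-1}\| . \tag{2}$$
So the better the first $k-1$ factors reproduce the PC fit, the larger the distortion caused by factor $k$. The rule in part (c) stops before this distortion becomes large.

### 3.2 Exact Rates and Limit Laws

We now assume the factor model
$$X=F\Lambda'+E,\qquad y=F\beta+u . \tag{3}$$
Here $F$ is $T\times r$, $\Lambda$ is a nonrandom $N\times r$ matrix, and $r$ and $\beta\neq0$ are fixed. Limits are taken as $N,T\to\infty$ jointly. The strength of the factors is a sequence $d\le N$, and we write
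$$w=\frac Nd,\qquad \delta_{NT}=\frac{N+T}{dT},\qquad c_{NT}=\frac{\sqrt N}{d\sqrt T}.$$
Strong factors correspond to $d=N$, in which case $w=1$ and $c_{NT}=(NT)^{-1/2}$.

**Assumption 1** *For a positive definite $\Theta$ and some matrix $\dot\Theta$, $\sqrt T(\Lambda'\Lambda/d-\Theta)\to\dot\Theta$. Further, $d/N\to\varpi\in[0,1]$ and $\sqrt T\delta_{NT}\to0$.*

**Assumption 2** *$\sqrt T(F'F/T-I,\;F'u/T)\Rightarrow(H,\zeta)$, where the distinct entries of $(H,\zeta)$ are jointly Gaussian with a nonsingular covariance matrix. Also, $u'u/T\to_p\sigma^2$.*

**Assumption 3** *$\|E\|^2=O_p(N+T)$, $\|\Lambda'E'(F,u)\|=o_p(d\sqrt T)$, and $\|E'u\|^2/(NT)\to_p\kappa$ for a constant $\kappa>0$.*

**Remark 1** *For strong factors, the rate condition in Assumption 1 is the condition $\sqrt T/N\to0$ of Bai and Ng (2006). The assumptions allow serial and cross-sectional dependence, and they do not require $u$ to be uncorrelated with $E$. As one example, suppose that $E$ is independent of $(F,u)$ and has i.i.d. centered entries with variance $\sigma_E^2>0$ and a finite fourth moment, and that $\sigma^2>0$. Then Assumption 3 holds with $\kappa=\sigma_E^2\sigma^2$; the bound on $\|E\|$ is due to Latała (2005). The asymptotic results do not cover standardization of the predictors by their sample variances.*

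To compare forecasts, consider a new predictor vector that is independent of the sample and has second moment matrix $\Sigma=\Lambda\Lambda'+\Sigma_E$, where $\Sigma_E$ is positive semidefinite and $\|\Sigma_E\|=O(1)$. The mean squared gap between the two forecasts is $\|\Delta_k\|_\Sigma^2=\Delta_k'\Sigma\Delta_k$. The vector $\Lambda'\Delta_k$ is the difference between the weights that they put on the factors.

Let $\theta_l$ denote the distinct eigenvalues of $\Theta$ and $P_l$ their eigenprojections, and put $\beta_l=P_l\beta$. Call $l$ *relevant* if $\beta_l\ne0$, and let $\mathcal J$ be the set of relevant indices. Let $Q_l$ project on the part of the $l$-th eigenspace that is orthogonal to $\beta_l$, and put $n_l=\operatorname{rank}Q_l$. The two integers that govern the comparison are
$$J=|\mathcal J|,\qquad M=|\{l:n_l>0\}| .$$
We always have $J+M\le r$, with equality when all eigenvalues are simple.

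The limit laws are functions of a single Gaussian vector. Put
$$\pi(x)=\prod_{l\in\mathcal J}\Big(1-\frac x{\theta_l}\Big),\qquad \Xi=\dot\Theta+\frac{H\Theta+\Theta H}2,\qquad \zeta^*=\zeta+\frac{H\beta}2 .$$
Define $\xi=\sum_l\xi_l$, where
$$\xi_l=\begin{cases}\pi'(\theta_l)\,Q_l\Xi\beta_l,& l\in\mathcal J,\\[4pt] \pi(\theta_l)\,P_l\Big(\zeta^*+\sum_{i\in\mathcal J}\dfrac{\Xi\beta_i}{\theta_l-\theta_i}\Big),& l\notin\mathcal J.\end{cases} \tag{4}$$
For $1\le j\le M$, let $B_j=(\Theta\xi,\dots,\Theta^j\xi)$, which has full column rank almost surely. Let $\Pi_j$ be the projection on its columns, and set
$$Z_j=\kappa B_j(B_j'B_j)^{-1}\iota-\varpi(I-\Pi_j)\xi . \tag{5}$$

We write $A\gtrsim_pc$ if $A>0$ with probability tending to one and $c/A=O_p(1)$. We write $A\asymp_pc$ if in addition $A=O_p(c)$.

**Theorem 2** *Under Assumptions 1–3, the following hold for each fixed $k\ge1$.*

*(i) If $k<J$, then $\sqrt d\,\|\Delta_k\|$, $\|X\Delta_k\|/\sqrt T$ and $\hat\sigma_k^2-\hat\sigma_{PC}^2$ are all $\gtrsim_p1$.*

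*(ii) If $k=J$, then $\|\Delta_k\|\asymp_pc_{NT}$ and*
$$\big(\sqrt T\Lambda'\Delta_k,\ \sqrt T\|\Delta_k\|_\Sigma,\ \|X\Delta_k\|\big)\Rightarrow(-\xi,\|\xi\|,\|\xi\|).$$

*(iii) If $k=J+j$ with $1\le j\le M$, then $\|\Delta_k\|\asymp_pw\,c_{NT}$ and*
$$w^{-1}\big(\sqrt T\Lambda'\Delta_k,\ \sqrt T\|\Delta_k\|_\Sigma,\ \|X\Delta_k\|\big)\Rightarrow(Z_j,\|Z_j\|,\|Z_j\|).$$
*Moreover, $P(\|Z_j\|>x)\asymp x^{-\nu_j}$ as $x\to\infty$, where $\nu_j$ is the sum of the $M-j+1$ smallest positive $n_l$.*

*(iv) If $k>J+M$, then $\|\Delta_k\|\gtrsim_p\sqrt{NT}/(N+T)$, which is of larger order than $w\,c_{NT}$. Both $\|X\Delta_k\|/\sqrt T$ and $\hat\sigma_{PC}^2-\hat\sigma_k^2$ are $\gtrsim_pN/(N+T)$.*

**Proof:** See Appendix B.

The proof also shows that $\hat\sigma^2_{PC}\to_p\sigma^2$, and that $\xi$ vanishes almost surely if and only if $J=r$. The theorem therefore gives necessary and sufficient conditions for three notions of equivalence.

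**Corollary 1** *Let Assumptions 1–3 hold and fix $k\ge1$.*

*(a) If $d=N$, then $\|\Delta_k\|=O_p((NT)^{-1/2})$ if and only if $J\le k\le J+M$. If $d/N\to0$, the smallest possible order $c_{NT}$ is attained only at $k=J$.*

*(b) The root mean squared difference between the fitted values is $o_p(T^{-1/2})$ if and only if $k=J=r$.*

*(c) If $T=O(N)$, then $\hat\sigma_k^2\to_p\sigma^2$ if and only if $J\le k\le J+M$.*

Two examples illustrate the theorem. First, take two strong factors with $\Theta=\operatorname{diag}(\theta_1,\theta_2)$, $\theta_1\neq\theta_2$, $\dot\Theta=0$ and $\beta=(1,0)'$. With two PLS factors, the difference between the weights on the irrelevant factor satisfies
$$\sqrt T(\Lambda'\Delta_2)_2\Rightarrow\frac{\kappa\,\theta_1}{\theta_2(\theta_1-\theta_2)}\cdot\frac1G,\qquad G=\zeta_2+\frac{\theta_2H_{21}}{\theta_2-\theta_1}.$$
The limit is the reciprocal of a normal variable and has no mean. PLS departs most from PC regression in samples where the irrelevant component looks least useful. This resembles the behavior of instrumental variables estimators with weak instruments (Staiger and Stock (1997)). Likewise, $\nu_j$ plays the part of the moment count in Kinal (1980).

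Second, let $\Theta=I_r$ with $r\ge2$. Then $J=M=1$, however large $r$ is. If $T=O(N)$, a third PLS factor already makes $\hat\sigma_k^2$ inconsistent. So the overfitting described by Ahn and Bae (2022) starts exactly at $k=J+M+1$, which can be far below $r$.

### 3.3 Mean Squared Errors

A limit law without a variance suggests that the mean squared difference is larger than its typical value. We now find its order. Let $\mathbb E_*$ denote expectation given $(X,F)$, and put $\Omega=1/(w\delta_{NT})$. Assumption 1 implies $\Omega\to\infty$. For strong factors, $\Omega\asymp\min(N,T)$.

**Assumption 4** *The matrix $\Theta$ has $r$ distinct eigenvalues, and $u\sim N(0,\sigma^2I_T)$ given $(X,F)$.*

**Theorem 3** *Let Assumptions 1–4 hold, let $J<k\le r$, and define*
$$\psi=\begin{cases}\sqrt\Omega,&k=r,\\ \log\Omega,&k=r-1,\\ 1,&k\le r-2.\end{cases}$$
*Then*
$$\mathbb E_*\|X\Delta_k\|^2/T\asymp_p\frac{w^2\psi}T,\qquad \mathbb E_*\|\Delta_k\|_\Sigma^2\gtrsim_p\frac{w^2\psi}T .$$
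*If the smallest nonzero eigenvalue of $S$ is $\gtrsim_p(N+T)/T$, the second relation also holds with $\asymp_p$. With $\hat k$ from Theorem 1(c) in place of $k$, both expectations are $O_p(w/T)$.*

**Proof:** See Appendix C.

The mean squared error of a forecast for the factor component of the target, which we call its excess risk, is
$$\mathcal R(\alpha)=\|\Lambda'\alpha-\beta\|^2+\alpha'\Sigma_E\alpha .$$
Appendix C verifies that $\mathbb E_*\mathcal R(\hat\alpha_{PC})=O_p(\delta_{NT})$. Under Assumptions 1–4, with $d=N$, $T=O(N)$ and $J<r$, the triangle inequality then gives
$$\mathbb E_*\mathcal R(\hat\alpha_r)\gtrsim_pT^{-1/2},\qquad \mathbb E_*\mathcal R(\hat\alpha_{PC})=O_p(T^{-1}),\qquad \mathbb E_*\mathcal R(\hat\alpha_{\hat k})=O_p(T^{-1}).$$
In this setting, using the true number of common factors as the number of PLS factors inflates the excess risk by a factor of order at least $\sqrt T$. Stopping at $\hat k$ removes this loss.

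### 3.4 Linking the Results to the Earlier Equivalence Theorem

Suppose only that $\lambda_r\gtrsim_pN$, $\lambda_{r+1}=o_p(N)$ and $y'y/T=O_p(1)$. This is the dominant factor setting of Groen and Kapetanios (2009). Since $\gamma^2\le\lambda_{r+1}y'y/T$, Theorem 1(c) gives $\|\Delta_{\hat k}\|=o_p(N^{-1/2})$. Their qualitative conclusion therefore holds under joint limits, with no condition on ties or relevance.

Their stated rate $o_p((NT)^{-1/2})$, however, cannot hold in general. (We read their Assumption 1 as a condition on $X'X/(NT)$, as their proof does.) Take $r=1$ and $\Lambda'\Lambda=N$, and let $F$ and $E$ have independent standard normal entries. Let $y=X\alpha+\epsilon$, with $\epsilon\sim N(0,\sigma^2I)$ independent of $X$. As $\min(N,T)\to\infty$,
$$\lambda_1/N\to_p1,\qquad \lambda_2/N\to_p0,\qquad \sum\nolimits_{i>1}\lambda_i/N\to_p1 .$$
Given $X$, the vector $g$ is Gaussian with covariance $\sigma^2(I-VV')S/T$. A noncentral chi-square variable stochastically dominates a central one, so $\gamma^2$ dominates $\sigma^2T^{-1}\sum_{i>1}\lambda_i\chi^2_{1,i}$ with independent summands. By Chebyshev's inequality, this sum is $(1+o_p(1))\sigma^2N/T$. Theorem 1(b) now yields
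$$P\Big(\min_{k\ge1}\|\Delta_k\|\ge\frac{\sigma}{20\sqrt{NT}}\Big)\to1 .$$
This holds along every path with $\min(N,T)\to\infty$, and hence also under sequential limits. The discrepancy arises because their proof rescales $X$ but does not account for the growth of $\|y\|$. Corollary 1(a) gives the sharp form of their statement.

## 4 Conclusions

Under Assumptions 1–3 with strong factors, PLS and PC coefficients are at distance $(NT)^{-1/2}$ exactly when the number of PLS factors lies between $J$ and $J+M$. The fitted values are equivalent to first order only when every factor is relevant, no eigenvalues are tied, and $k=r$. Within the window, factors beyond the first $J$ produce heavy-tailed forecast differences. With Gaussian errors and distinct eigenvalues, these can change the order of the risk.

The number of common factors is therefore a poor guide to the number of PLS factors when some factors are irrelevant, which is the case that motivates PLS. Theorem 1 also applies to factors of unequal strength and to growing $r$, but we have not derived limit laws for those cases.

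# Appendices

## A Proof of Theorem 1

We use the standard description of PLS by orthogonal residual polynomials; see Hanke (1995) and Blazère *et al.* (2014). Let $\mathcal P_n$ denote the polynomials of degree at most $n$, and put $\mathcal I=[0,\lambda_{r+1}]$.

Two facts are used repeatedly. The first is classical. If a measure has at least $n$ support points, then a nonzero member of $\mathcal P_n$ that is orthogonal to $\mathcal P_{n-1}$ has $n$ real zeros, all in the convex hull of the support.

For the second, let $p(x)=\prod_i(1-x/x_i)$ with all $x_i\ge\lambda_{r+1}$, and put $\varrho=\sum_i1/x_i$. Then on $\mathcal I$
$$\max(0,1-\varrho x)\le p(x)\le1,\qquad \varrho(1-\varrho x)\le\frac{1-p(x)}x\le\varrho. \tag{A.1}$$
The second pair of bounds follows from the first and the identity $(1-p(x))/x=\sum_ix_i^{-1}\prod_{l<i}(1-x/x_l)$.

**The criterion.** Let $\omega$ be the measure defined by $\int h\,d\omega=g'h(S)g$. It is supported on $\mathcal I$ and has mass $\gamma^2$. Since $V's=D^{1/2}b$, for any polynomial $h$,
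$$L(h):=\frac{\|y-Xh(S)s\|^2}T-\hat\sigma_{PC}^2=\|b-Dh(D)b\|^2+\int(xh^2-2h)\,d\omega .$$
We have $\hat\alpha_k=q(S)s$, where $q$ minimizes $L$ over $\mathcal P_{k-1}$. Put $R(x)=1-xq(x)$. Then $a_k=-R(D)b$ and $v_k=q(S)g$. Consequently
$$\|a_k\|\ge\|e_k\|,\qquad \hat\sigma_k^2-\hat\sigma_{PC}^2=L(q)\ge\|e_k\|^2-2\gamma\|v_k\|. \tag{A.2}$$

**The problem without $g$.** Let $k\le m$. On $\mathcal P_{k-1}$ use the inner product $\langle h_1,h_2\rangle=b'D^2h_1(D)h_2(D)b$, with orthonormal polynomials $\phi_0,\dots,\phi_{k-1}$. Their zeros lie in $[\lambda_r,\lambda_1]$. Choosing signs so that $\phi_i(0)>0$, we get from (A.1)
$$\max(0,1-i\delta)\le\phi_i(x)/\phi_i(0)\le1\quad\text{on }\mathcal I. \tag{A.3}$$

The vector $z_k$ is the unique member of the column space of $A_k$ such that
$$z_k'Dh(D)b=h(0)\quad\text{for all }h\in\mathcal P_{k-1}. \tag{A.4}$$
Hence $z_k=\sum_i\phi_i(0)D\phi_i(D)b$ and $\|z_k\|^2=\sum_i\phi_i(0)^2$. By Cauchy–Schwarz,
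$$1/\|z_k\|=\min\{\|Dh(D)b\|:h\in\mathcal P_{k-1},\ h(0)=1\}. \tag{A.5}$$
The minimum of $\|h(D)b\|$ over the same set is $\|e_{k-1}\|$, which proves (2). Cauchy–Schwarz and (A.3) also give $h(x)^2\le\|z_k\|^2\langle h,h\rangle$ for $x\in\mathcal I$ and $h\in\mathcal P_{k-1}$.

Write $e_k=R^0(D)b$, where $R^0=1-xq^0$ and $q^0\in\mathcal P_{k-1}$. Then $b'DR^0(D)h(D)b=0$ for all $h\in\mathcal P_{k-1}$, so $R^0$ has $k$ zeros in $[\lambda_r,\lambda_1]$. Therefore
$$\rho^0:=q^0(0)=z_k'b\in[k/\lambda_1,\;k/\lambda_r]. \tag{A.6}$$

**The zeros of $R$.** The PLS normal equations are $s'R(S)h(S)s=0$ for all $h\in\mathcal P_{k-1}$. Thus $R$ has $k$ positive zeros. For any zero $x_*$, take $h=R/(1-x/x_*)$ to obtain
$$\frac1{x_*}=\frac{s'h(S)^2s}{s'Sh(S)^2s}\le\frac{\langle h,h\rangle/\lambda_r+\gamma^2\|z_k\|^2\langle h,h\rangle}{\langle h,h\rangle}=\frac1{\lambda_r}+\tau_k .$$
Suppose now that
$$\delta+\lambda_{r+1}\tau_k\le1. \tag{A.7}$$
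Then every zero of $R$ is at least $\lambda_{r+1}$, so (A.1) applies to $R$ with $\varrho=q(0)$.

Since $R=R^0-x(q-q^0)$, the normal equations can be rewritten as
$$\langle q-q^0,h\rangle=\int Rh\,d\omega .$$
Taking $h=\phi_i$ gives
$$q-q^0=\gamma^2\sum_it_i\phi_i(0)\phi_i,\qquad t_i=\frac1{\gamma^2}\int R\,\frac{\phi_i}{\phi_i(0)}\,d\omega\in[0,1].$$
It follows that
$$a_k=-e_k+\gamma^2\sum_it_i\phi_i(0)D\phi_i(D)b,\qquad q(0)=\rho^0+\gamma^2\sum_it_i\phi_i(0)^2\le\rho_k. \tag{A.8}$$
The vectors $D\phi_i(D)b$ are orthonormal and orthogonal to $e_k$. Also, $0\le q\le q(0)$ on $\mathcal I$. So under (A.7),
$$\|a_k\|^2\le\|e_k\|^2+\gamma^2\tau_k,\qquad \|v_k\|\le\rho_k\gamma. \tag{A.9}$$

**Part (a).** The hypothesis implies (A.7). By (A.1), (A.3) and (A.6),
$$t_i\ge1-\rho_k\lambda_{r+1}-i\delta\ge1-\varepsilon_k .$$
The bound on $a_k$ follows from (A.8), which also gives $q(0)\ge(1-\varepsilon_k)\rho_k$. By (A.1), $(1-\varepsilon_k)^2\rho_k\le q\le\rho_k$ on $\mathcal I$. This proves the bound on $v_k$.

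**Part (b).** The first bound is in (A.2). For the others we construct a trial polynomial.

If $k\le m$, let $p=\sum_i\phi_i(0)\phi_i/\|z_k\|^2$, so that $\|Dp(D)b\|^2=\gamma^2/\tau_k$. If $k>m$, take $q^0$, $R^0$ and $\rho^0$ from step $m$ and let $p=R^0$, so that $Dp(D)b=0$. In both cases $p\in\mathcal P_{k-1}$ and $3/4\le p\le1$ on $\mathcal I$.

Put $t=\bar\tau_k/4$ and $h=q^0+tp$. By orthogonality,
$$\|b-Dh(D)b\|^2\le\|e_k\|^2+t\gamma^2/4 .$$
On $\mathcal I$, (A.1) and $r\delta\le1/4$ give $\frac34(\rho^0+t)\le h\le\rho^0+t$ and $xh\le1/2$. Thus $2h-xh^2\ge\frac98(\rho^0+t)$ there, and
$$L(q)\le L(h)\le\|e_k\|^2-\tfrac78\gamma^2(\rho^0+t)\le\|e_k\|^2-\tfrac15\gamma^2(1/\lambda_1+\bar\tau_k).$$
This gives the third bound. Combining it with (A.2) gives the second.

**Part (c).** Since $e_m=0$, we have $\hat k\le m$. If $\hat k=0$, the claim follows from $\|\Delta_0\|^2\le\|b\|^2/\lambda_r$.

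Otherwise, (2) and the definition of $\hat k$ give $\tau_{\hat k}\le(1-\delta)/\lambda_r$. Then (A.7) holds, because $\delta+\delta(1-\delta)\le1$. By (A.6) and (A.9),
$$\|a_{\hat k}\|^2\le\frac{2\gamma^2}{\lambda_r(1-\delta)},\qquad \|v_{\hat k}\|\le\frac{(\hat k+1)\gamma}{\lambda_r}.$$
Now apply (1). ∎

## B Proof of Theorem 2

In Appendices B and C we apply Theorem 1 to $X/\sqrt d$. The symbols $S,\lambda_i,D,g,\gamma,z_k,\tau_k,\rho_k$ and $v_k$ refer to these rescaled predictors, while $X$ and $\Delta_k$ keep their original meaning. The rescaling does not affect $U,b,e_k,a_k$ or $\varepsilon_k$. The only change in (1) is that $\|\Delta_k\|^2$ becomes $d\|\Delta_k\|^2$.

We will use the relations
$$\delta_{NT}\ge\max(w/T,\,1/d),\qquad w/\sqrt T\le\sqrt T\delta_{NT}\to0,\qquad w\delta_{NT}\le T\delta_{NT}^2\to0 .$$

Theorem 1 is unchanged if $(U,V,D,b)$ is replaced by $(UO,VO,O'DO,O'b)$ for an orthogonal matrix $O$.

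**Lemma 1** *Under Assumptions 1–3, $\lambda_{r+1}=O_p(\delta_{NT})$ and $T\gamma^2/w\to_p\kappa$. After a suitable rotation,*
$$U=F/\sqrt T+O_p(\delta_{NT}^{1/2}),\qquad \sqrt T(D-\Theta,\;b-\beta)\Rightarrow(\Xi,\zeta^*).$$

**Proof:** Let $P_\Lambda$ be the projection on the columns of $\Lambda$, and put
$$\Theta_N=\frac{\Lambda'\Lambda}d,\qquad \tilde F=\frac{F+E\Lambda(\Lambda'\Lambda)^{-1}}{\sqrt T},\qquad \tilde E=\frac{E(I-P_\Lambda)}{\sqrt{dT}} .$$
Then $X/\sqrt{dT}=\tilde F\Lambda'/\sqrt d+\tilde E$ and $\tilde E\Lambda=0$, so
$$XX'/(dT)=\tilde F\Theta_N\tilde F'+\tilde E\tilde E' .$$
By Assumption 3, both $\|\tilde E\|^2$ and $\|\tilde F-F/\sqrt T\|^2$ are $O_p(\delta_{NT})=o_p(T^{-1/2})$. The same assumption gives
$$W:=\tilde F'\tilde F=F'F/T+o_p(T^{-1/2}),\qquad \tilde F'y/\sqrt T=F'y/T+o_p(T^{-1/2}).$$

The matrix $U_0=\tilde FW^{-1/2}$ has orthonormal columns, and $\tilde F\Theta_N\tilde F'=U_0W^{1/2}\Theta_NW^{1/2}U_0'$. Weyl's inequality gives $\lambda_{r+1}=O_p(\delta_{NT})$. The Davis–Kahan theorem (Yu *et al.* (2015), Theorem 2) bounds $\min_O\|UO-U_0\|$ by a constant depending on $r$, times $\|\tilde E\tilde E'\|/\lambda_{\min}(W^{1/2}\Theta_NW^{1/2})$. After rotation we therefore have $U=U_0+O_p(\delta_{NT})$, and so
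$$D=W^{1/2}\Theta_NW^{1/2}+o_p(T^{-1/2}),\qquad b=W^{-1/2}F'y/T+o_p(T^{-1/2}).$$
Expanding $W^{\pm1/2}$ around $I$ proves the claims about $U$, $D$ and $b$.

These claims imply
$$(I-UU')y/\sqrt T=y/\sqrt T-Ub=u/\sqrt T+O_p(\delta_{NT}^{1/2}).$$
In particular, $\hat\sigma^2_{PC}\to_p\sigma^2$. Also, $\|\tilde F'(I-UU')\|=O_p(\delta_{NT})$. Hence
$$g=\Big(\frac{\Lambda\tilde F'}{\sqrt d}+\tilde E'\Big)\frac{(I-UU')y}{\sqrt T}=\frac{\tilde E'u}{\sqrt T}+O_p(\delta_{NT})=\frac{E'u}{T\sqrt d}+o_p(T^{-1/2}).$$
The last step uses $\|P_\Lambda E'u\|=o_p(\sqrt{dT})$. Assumption 3 now gives $T\gamma^2/w\to_p\kappa$. ∎

**Lemma 2** *Let $x_1,\dots,x_n\in[c,C]$ be at mutual distances of at least $c>0$, let $p_1,\dots,p_n\ge0$, and let $1\le j\le n$. Up to constant factors depending only on $(c,C,n)$,*
$$\min\Big\{\Big(\sum\nolimits_lx_l^2h(x_l)^2p_l^2\Big)^{1/2}:h\in\mathcal P_{j-1},\ h(0)=1\Big\}$$
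*equals the $j$-th largest $p_l$.*

**Proof:** For the upper bound, place the zeros of $h$ at the $j-1$ points with the largest weights. For the lower bound, apply Lagrange interpolation at the $j$ points with the largest weights. It shows that $1=h(0)\le C'\max|h(x_l)|$, where the maximum is over those points. ∎

**The vector $\xi$.** Let
$$\mathcal K=\operatorname{span}(\beta_l:l\in\mathcal J)=\operatorname{span}(\Theta\beta,\dots,\Theta^J\beta).$$
Both $\mathcal K$ and $\mathcal K^\perp$ are invariant under $\Theta$. Since $\pi(\Theta)\beta=0$, Lemma 1 and the delta method give
$$\sqrt T\pi(D)b\Rightarrow\bar\xi=\pi(\Theta)\zeta^*+\sum_l\sum_{i\in\mathcal J}\pi[\theta_l,\theta_i]\,P_l\Xi\beta_i .$$
Here $\pi[\cdot,\cdot]$ is the divided difference, equal to $\pi'$ on the diagonal. The projection of $\bar\xi$ on $\mathcal K^\perp$ is the vector $\xi$ in (4).

The map $(H,\zeta)\mapsto(\Xi,\zeta^*)$ is an affine bijection, because $\Theta$ is positive definite. The linear map $(\Xi,\zeta^*)\mapsto\xi$ is onto $\mathcal K^\perp$. To see this, take $\Xi$ block diagonal, and note that $\pi'(\theta_l)\ne0$ for $l\in\mathcal J$ and $\pi(\theta_l)\ne0$ otherwise.

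Thus $\xi$ is a nondegenerate Gaussian vector in $\mathcal K^\perp$, a space of dimension $r-J$. Its $M$ nontrivial blocks are nonzero almost surely. By the Vandermonde determinant, $B_j$ has full column rank for $j\le M$.

**Part (i).** For $k<J$, the vectors $\beta,\Theta\beta,\dots,\Theta^k\beta$ are linearly independent. Hence $\|e_k\|$ has a positive limit and $z_k=O_p(1)$. By (A.9), $\|v_k\|=O_p(\gamma)=o_p(1)$. The claims follow from (1) and (A.2).

**Parts (ii) and (iii).** Let $k=J+j$ with $0\le j\le M$. The polynomials $1,x,\dots,x^{J-1},\pi,x\pi,\dots,x^{j-1}\pi$ form a basis of $\mathcal P_{k-1}$. So $A_k$ has the same column space as
$$C_T=\big(Db,\dots,D^Jb,\ \sqrt TD\pi(D)b,\dots,\sqrt TD^j\pi(D)b\big).$$
Jointly with the convergence above,
$$C_T\Rightarrow C_\infty=(\Theta\beta,\dots,\Theta^J\beta,\ \Theta\bar\xi,\dots,\Theta^j\bar\xi).$$
The column space of $C_\infty$ is the orthogonal sum of $\mathcal K$ and the column space of $B_j$. Thus $C_\infty$ has full column rank almost surely, and $P(k\le m)\to1$.

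Since $b-\pi(D)b$ lies in the column space of $A_k$, the vector $e_k$ is also the residual of $\pi(D)b$. With $\Pi_0=0$, the continuous mapping theorem gives
$$\sqrt Te_k\Rightarrow(I-\Pi_j)\xi. \tag{B.1}$$

If $j=0$, then $z_k=O_p(1)$. If $j\ge1$, then (A.4) shows that $C_T'z_k/\sqrt T$ has first entry $T^{-1/2}$, entry $J+1$ equal to one, and all other entries zero. So $z_k/\sqrt T$ converges in distribution to the member of the column space of $C_\infty$ that is orthogonal to $\mathcal K$ and has inner products $\iota$ with the columns of $B_j$. That is, jointly with (B.1),
$$z_k/\sqrt T\Rightarrow B_j(B_j'B_j)^{-1}\iota. \tag{B.2}$$

We now use $\gamma^2=(\kappa+o_p(1))w/T$. If $j=0$, then $\tau_k=o_p(1)$ and $\rho_k\asymp_p1$. If $j\ge1$, then $\tau_k\asymp_pw$ and $\rho_k\asymp_pw$. In both cases $\varepsilon_k=O_p(w\delta_{NT})=o_p(1)$, and Theorem 1(a) yields
$$\begin{aligned}&j=0:&&\sqrt Ta_k\Rightarrow-\xi,&&\|v_k\|\asymp_p\sqrt{w/T};\\ &j\ge1:&&\sqrt Ta_k/w\Rightarrow Z_j,&&\|v_k\|\asymp_pw\sqrt{w/T}.\end{aligned}$$
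The orders of $\|\Delta_k\|$ follow from (1).

It remains to transfer the limit of $a_k$ to the three quantities in the theorem. Put $\eta=\delta_{NT}^{1/2}(\|a_k\|+\|v_k\|)$. Since $w\delta_{NT}\to0$, $\eta$ is $o_p(T^{-1/2})$ when $j=0$ and $o_p(w/\sqrt T)$ when $j\ge1$. By (3),
$$\big\|a_k-(U'F/\sqrt T)\Lambda'\Delta_k\big\|\le\|E\|\,\|\Delta_k\|/\sqrt T=O_p(\eta), \tag{B.3}$$
and $U'F/\sqrt T\to_pI$. Also, $v_k'Sv_k$ and $\Delta_k'\Sigma_E\Delta_k$ are $O_p(\eta^2)$. This proves the joint limits.

For the tail, note that the two terms in (5) are orthogonal and that the second has norm at most $\|\xi\|$. Let $\xi_{(j)}$ be the $j$-th largest of the $M$ nontrivial block norms $\|\xi_l\|$. Apply (A.5) to $(\Theta,\xi)$ and use Lemma 2. The norm of the first term in (5) then lies between two constant multiples of $1/\xi_{(j)}$.

The event $\xi_{(j)}\le x$ occurs exactly when some $M-j+1$ of these blocks all have norm at most $x$. Any given set $\mathcal A$ of blocks has a positive, continuous joint density. So the probability that all its members have norm at most $x$ is $\asymp x^{\sum_{l\in\mathcal A}n_l}$ as $x\downarrow0$. Taking the union over $\mathcal A$ gives $P(\xi_{(j)}\le x)\asymp x^{\nu_j}$. Since $\|\xi\|$ has Gaussian tails, the claim follows.

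**Part (iv).** By Lemma 1, the eigenvalues of $D$ form clusters within $O_p(T^{-1/2})$ of the $\theta_l$. The spectral projections of these clusters are $P_l+O_p(T^{-1/2})$. Hence the component of $b$ in an irrelevant cluster is $O_p(T^{-1/2})$.

Choose one eigenvalue $\hat\theta_l$ of $D$ from each cluster, and put
$$p(x)=\prod_{l\in\mathcal J}(1-x/\hat\theta_l)\prod_{l:\,n_l>0}(1-x/\hat\theta_l).$$
This polynomial has degree $J+M$ and satisfies $p(0)=1$. There are three kinds of cluster:

- On a relevant cluster of size one, $p$ vanishes.
- On a larger relevant cluster, $p$ has a double zero and is $O_p(1/T)$.
- On an irrelevant cluster, both $p$ and the component of $b$ are $O_p(T^{-1/2})$.

Therefore $\|e_{J+M}\|\le\|p(D)b\|=O_p(1/T)$.

For $k>J+M$, either $\tau_k=\infty$ or (2) applies, so $\tau_k\gtrsim_pwT\ge1/\delta_{NT}$. Thus $\bar\tau_k\gtrsim_p1/\delta_{NT}$, and Theorem 1(b) gives
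$$\|\Delta_k\|\gtrsim_p\frac{\sqrt{w/T}}{\sqrt d\,\delta_{NT}}=\frac{\sqrt{NT}}{N+T},\qquad \hat\sigma^2_{PC}-\hat\sigma_k^2\gtrsim_p\frac w{T\delta_{NT}}=\frac N{N+T}.$$
In the second bound, the term $\|e_k\|^2=O_p(T^{-2})$ is negligible. The ratio of the first bound to $wc_{NT}$ is $1/(w\delta_{NT})\to\infty$. Finally, $|\hat\sigma^2_{PC}-\hat\sigma_k^2|\le2\|y\|\,\|X\Delta_k\|/T$ gives the bound on the fitted values. ∎

## C Proof of Theorem 3

We work in the basis in which $D$ is diagonal, and write $P_*$ for probability given $(X,F)$. Let $P_X$ be the projection on the columns of $X$. Define
$$Y=T\gamma^2/w,\qquad \Gamma=\|(P_X-UU')y\|^2/T,\qquad \nu=r-k+1,$$
and let $t$ be the $k$-th largest of $\sqrt T|b_1|,\dots,\sqrt T|b_r|$.

Given $(X,F)$, we have $b\sim N(\mu,\sigma^2I/T)$ with $\mu=U'F\beta/\sqrt T$. The pair $(Y,\Gamma)$ depends only on $(I-UU')u$, so it is conditionally independent of $b$.

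**Preliminary bounds.** By Lemma 1 and Assumptions 2–3, for large $N$ and $T$ there is an $(X,F)$-measurable event, of probability as close to one as we wish, on which the following hold:

- The eigenvalues $\lambda_1,\dots,\lambda_r$ are bounded, bounded away from zero and uniformly separated.
- Each of $\lambda_{r+1}$, $\|E\|^2/(dT)$ and $\|(I-UU')F\beta\|^2/T$ is at most $C\delta_{NT}$.
- The singular values of $U'F/\sqrt T$ lie in $[1/2,2]$.
- We have $|\mu_i|\le C/\sqrt T$ for the $r-J$ irrelevant indices.
- We have $P_*(\kappa/2\le Y\le2\kappa)\ge1/2$.

The fourth statement holds because $b_i$ and $b_i-\mu_i$ are both $O_p(T^{-1/2})$ for those indices. It suffices to prove the bounds on this event, with constants that may depend on its probability. On it, $m=r$ almost surely.

The conditional mean of $g$ has squared norm at most $C\delta_{NT}^2\le C/T$. Its covariance matrix has trace at most $C\min(N,T)\delta_{NT}/T\le Cw/T$. Since $g$ is conditionally Gaussian, every fixed positive moment of $Y$ is bounded. In the same way,
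$$(\mathbb E_*\Gamma^2)^{1/2}\le C\big(\delta_{NT}+\min(N,T)/T\big)\le C\frac N{N+T}=C\frac{w^2\Omega}T. \tag{C.1}$$
The polynomial with value one at zero and zeros at the $J$ relevant sample eigenvalues shows that $\mathbb E_*\|e_k\|^2\le C/T$.

By (A.5) and Lemma 2, $\|z_k\|\asymp\sqrt T/t$. Hence
$$\tau_k\asymp\frac{wY}{t^2},\qquad \gamma^2\tau_k\asymp\frac{w^2Y^2}{Tt^2}. \tag{C.2}$$
The event $t\le x$ occurs exactly when at least $\nu$ of the independent variables $\sqrt Tb_i$ lie in $[-x,x]$. All of them have bounded densities, and $r-J\ge\nu$ of them have bounded means. Therefore
$$P_*(t\le x)\le Cx^\nu\quad(x>0),\qquad P_*(t\le x)\ge cx^\nu\quad(0<x\le1). \tag{C.3}$$

Put $t_0=(C_0Y/\Omega)^{1/2}$, where $C_0$ is a large constant. On $\{t\ge t_0\}$, (C.2) gives $\delta_{NT}\tau_k\le C/C_0$. So $\varepsilon_k\le1/2$ on this event, for large $N$ and $T$.

**Upper bound.** On $\{t\ge t_0\}$ we have $\lambda_{r+1}\rho_k\le1$. By (1), (A.6) and (A.9),
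$$\|X\Delta_k\|^2/T\le\|e_k\|^2+C\gamma^2(1+\tau_k).$$
Using $t^{-2}=\int_t^\infty2x^{-3}dx$, independence and (C.3), we get
$$\mathbb E_*\big[Y^2t^{-2}1\{t\ge t_0\}\big]\le C\,\mathbb E_*\Big[Y^2\Big(1+\int_{\min(t_0,1)}^1x^{\nu-3}dx\Big)\Big]\le C\psi .$$
By (C.2), this event contributes at most $Cw^2\psi/T$.

On $\{t<t_0\}$ we use a bound that holds on every sample. Theorem 1(b) gives $L(q)\le\|e_k\|^2$, so
$$\|P_Xy-X\hat\alpha_k\|^2/T=\Gamma+L(q)\le\Gamma+\|e_k\|^2 .$$
Since $\|P_Xy-X\hat\alpha_{PC}\|^2/T=\Gamma$, it follows that $\|X\Delta_k\|^2/T\le4\Gamma+2\|e_k\|^2$. By independence, (C.3), Cauchy–Schwarz and (C.1),
$$\mathbb E_*[\Gamma\,1\{t<t_0\}]\le C\,\mathbb E_*[\Gamma t_0^\nu]\le C\frac{w^2}T\Omega^{1-\nu/2}\le C\frac{w^2\psi}T .$$
This proves the in-sample upper bound.

**Lower bounds.** Consider the event $\mathcal G=\{\kappa/2\le Y\le2\kappa,\ t_0\le t\le1\}$. Since $e_k\perp z_k$, Theorem 1(a) gives on $\mathcal G$
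$$\|a_k\|\ge\tfrac12\gamma^2\|z_k\|=\tfrac12\gamma\sqrt{\tau_k}\ge\frac{cw}{\sqrt T\,t}.$$
On $\mathcal G$ we also have $\tau_k\ge c$, and hence $\rho_k\le C\tau_k$. By (A.9),
$$\delta_{NT}^{1/2}\|v_k\|\le C(\delta_{NT}\tau_k)^{1/2}\,\gamma\sqrt{\tau_k}\le CC_0^{-1/2}\|a_k\| .$$
These constants do not depend on $C_0$. For $C_0$ large enough, the inequality in (B.3) therefore gives $\|\Lambda'\Delta_k\|\ge c\|a_k\|$. So on $\mathcal G$, both $\|X\Delta_k\|^2/T$ and $\|\Delta_k\|_\Sigma^2$ are at least $cw^2/(Tt^2)$.

Fix $Y\in[\kappa/2,2\kappa]$, so that $t_0\asymp\Omega^{-1/2}$. By (C.3), there is a constant $C_1\ge1$ such that $P_*(t_0\le t\le x\mid Y)\ge cx^\nu$ whenever $C_1t_0\le x\le1$. Hence
$$\mathbb E_*\big[t^{-2}1\{t_0\le t\le1\}\mid Y\big]\ge c\int_{C_1t_0}^1x^{\nu-3}dx\ge c\psi .$$
This proves both lower bounds.

**The remaining claims.** By (B.3) and $1/d\le\delta_{NT}$,
$$\|\Delta_k\|_\Sigma^2\le C\big(\|a_k\|^2+\delta_{NT}\,d\|\Delta_k\|^2\big).$$
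The vector $\Delta_k$ lies in the row space of $X$. Under the additional eigenvalue condition, $\delta_{NT}\,d\|\Delta_k\|^2\le C\|X\Delta_k\|^2/T$. The in-sample upper bound then applies to $\|\Delta_k\|^2_\Sigma$ as well.

At $\hat k$, Theorem 1(c) gives $d\|\Delta_{\hat k}\|^2\le C\gamma^2$. Both losses are at most $Cd\|\Delta_{\hat k}\|^2$, and $\mathbb E_*\gamma^2\le Cw/T$. This completes the proof of the theorem.

Finally, we verify the PC bound used in Section 3.3. From $U'X\hat\alpha_{PC}=U'y$ and (3),
$$\frac{U'F}{\sqrt T}(\Lambda'\hat\alpha_{PC}-\beta)=\frac{U'u}{\sqrt T}-\frac{U'E\hat\alpha_{PC}}{\sqrt T}.$$
Since $d\|\hat\alpha_{PC}\|^2\le C\|b\|^2$, we obtain $\mathbb E_*\mathcal R(\hat\alpha_{PC})\le C(1/T+\delta_{NT}+1/d)\le C\delta_{NT}$. ∎
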